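# Jump-robust volatility estimation with noisy high-frequency data: how many prices must be combined?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust time-scale estimators apply a loss function to the increments of noisy prices and then combine the scales. We ask whether price jumps can be removed in this way when the noise does not shrink. Under Gaussian noise, no deterministic thresholds make the Huber two-scale estimator, at its usual scales, consistent both with and without a jump. We then study all estimators that are sums of functions of at most $d$ prices. The case $d=2$ contains multi-scale sums with arbitrary losses. For $n$ equidistant observations, i.i.d. Gaussian noise of known variance and jump activity at most $r<2$, the minimax root mean squared error in this class is of exact order $(d^2\log n)^{-(2-r)/2}$. This holds uniformly over $2\le d\le n^\gamma$, for any $\gamma<\min\{1/4,1/(8-4r)\}$. For a known Student noise law the order is $(d\log n)^{-(2-r)}$. When $r<1$, the smallest $d$ that permits the rate $n^{-1/4}$ is $n^{1/(8-4r)}$, up to a logarithmic factor. The same rates hold for the integrated covariance of two synchronously observed assets with independent noises and possibly common jumps.

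**Keywords:** Huber loss; multiple time scales; jumps; microstructure noise; minimax rate

## 1. Introduction

The integrated volatility measures the continuous part of the risk of an asset. Its estimation from high-frequency prices is hindered by microstructure noise and by jumps. Two kinds of averaging are used against the noise. The two-scale realized volatility (TSRV) of Zhang, Mykland, and Aït-Sahalia (2005) and the multi-scale realized volatility (MSRV) of Zhang (2006) square the increments first and average afterwards. Pre-averaging (Jacod, Li, Mykland, Podolskij, and Vetter 2009) proceeds in the opposite order. For continuous prices, both MSRV and pre-averaging reach the optimal rate $n^{-1/4}$ of Gloter and Jacod (2001).

Both approaches have robust versions. Podolskij and Vetter (2009) and Jing, Liu, and Kong (2014) remove jumps after pre-averaging. Fan and Kim (2018) and Shin, Kim, and Fan (2021) treat heavy tails at the same stage. Fan and Wang (2007) and Brownlees, Nualart, and Sun (2020) locate the jumps by wavelets or local averages before using time scales. Other methods act directly on the increments. Boudt and Zhang (2015) truncate them. Wang and Bai (2022) replace the mean squared increment at each scale by a Huber estimator, and state in their Remark 3.3 that their guarantees persist under summable jumps.

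This raises a question that seems not to have been studied. Can any loss function, applied to the increments scale by scale, separate the jumps from the volatility? If two prices at a time are too few, how many are needed?

In this paper we first show that the Huber two-scale estimator retains a jump under Gaussian noise, whatever its deterministic thresholds. We then determine the minimax rate among sums of functions of $d$ prices, under Gaussian or Student noise. With finitely many jumps and Gaussian noise the rate is $1/(d^2\log n)$, in the range of $d$ stated above. Thus a multi-scale sum can be consistent, but its worst-case root mean squared error is at least of order $1/\log n$. The rate $n^{-1/4}$ becomes available when about $n^{1/8}$ prices are combined, far fewer than the $n^{1/2}$ prices in a pre-averaging window.

The closest earlier result is that of Jacod and Reiss (2014). Without noise and without restriction on the estimator, they found the rate $n^{-1/2}\vee(n\log n)^{-(2-r)/2}$ for Lévy processes. We use their classes of processes and their idea of trading Brownian variance against jumps. Logarithmic rates are also familiar for Lévy processes observed at low frequency (Neumann and Reiss 2009). Our restriction on estimators is the coordinate degree of Hopkins (2018) and Kunisky (2024), who use it for high-dimensional testing. Moment matching through Chebyshev polynomials is used as in Wu and Yang (2019). Our estimator builds on the autocovariance correction of Zhou (1996) and on the characteristic function methods of Jacod and Todorov (2014) and Chang, Delaigle, Hall, and Tang (2018). The last paper combines cosines of noisy increments across scales, for continuous prices.

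Section 2 describes the model and Section 3 treats the Huber estimator. Section 4 gives the lower bound. Section 5 constructs an estimator that attains it and extends the result to covariances. All theorems are proved in the appendices.

## 2. Model setup

Let the log price $X$ be an Itô semimartingale on $(\Omega,\mathcal F,\{\mathcal F_t\},P)$. It has drift $\mu_t$, spot variance $\sigma_t^2$ and jump compensator $F_t(\mathrm dx)\,\mathrm dt$, relative to the truncation $x1_{\{|x|\le1\}}$. For $r\in[0,2)$ and $A>0$, let $\mathcal S(r,A)$ be the class of such processes with

$$|\mu_t|\le A,\qquad \sigma_t^2\le A,\qquad \int(|x|^r\wedge1)F_t(\mathrm dx)\le A,\qquad t\in[0,1].$$

The value $r=0$ means finitely many jumps, and $r=1$ allows summable jumps. Leverage is allowed, and $\sigma$ need not be smooth. We observe

$$Y_i=X_{i/n}+\epsilon_i,\qquad i=0,\dots,n,$$

where the $\epsilon_i$ are i.i.d., independent of $\mathcal F$, with characteristic function $\varphi$. The target is $\mathrm{IV}=\int_0^1\sigma_t^2\,\mathrm dt$.

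Two noise laws receive special attention. Unless stated otherwise, their parameters do not depend on $n$.

- **(G)** The noise is $N(0,\eta)$. We put $\ell_n=\sqrt{\log n}$.
- **(S)** The noise has a Student density proportional to $(s^2+y^2)^{-(p+1)/2}$, with $s,p>0$. We put $\ell_n=\log n$.

We write $\|\cdot\|_2$ for the $L^2$ norm. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $d$.

## 3. Robust two-scale realized volatility with jumps

### 3.1. Review of the RTSRV estimator

For $\tau\in(0,\infty]$ let $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$. The Huber estimator $\hat\theta_k$ at scale $k$ is any solution of

$$\sum_{i=0}^{n-k}\psi_{\tau_k}\big((Y_{i+k}-Y_i)^2-\theta\big)=0.$$

The robust TSRV estimator of Wang and Bai (2022) is

$$\mathrm{RTSRV}=\frac nK(\hat\theta_K-\hat\theta_J),$$

with $J$ fixed and $K$ of order $n^{2/3}$. We normalise it so that infinite thresholds give TSRV, and omit factors that tend to one.

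### 3.2. The effect of one jump

**Theorem 3.1.** *Assume (G). Let $J$ be fixed, $K/n\to0$ and $K/\sqrt n\to\infty$. Write $\mathrm{RTSRV}(\zeta)$ for the estimator under $X_t=\sigma W_t+\zeta1_{\{t\ge t_0\}}$, where $t_0\in(0,1)$. For each $\zeta\ne0$ there is $c>0$ such that, for any deterministic sequences of thresholds,*

$$P\{\mathrm{RTSRV}(\zeta)-\mathrm{RTSRV}(0)\ge c\}\to1,$$

*where both estimators use the same Brownian path and noise. Hence they cannot both converge to $\sigma^2$.*

**Remark 3.1.** Remark 3.3 of Wang and Bai (2022), read as a claim of consistency for IV, therefore fails when the noise variance is fixed. At their thresholds the reason is simple. For a fixed confidence level, $\tau_k$ is at least of order $(n/k)^{1/2}$, while the largest squared increment is $O_p(\log n)$. With probability tending to one nothing is clipped, in either their two-scale or their multi-scale estimator.

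## 4. Lower bound for arbitrary loss functions

### 4.1. Estimators of order $d$

**Definition 4.1.** An estimator has *order $d$* if it can be written as

$$T=\sum_{S\subset\{0,\dots,n\},\ |S|\le d}g_S\big((Y_i)_{i\in S}\big).$$

The $g_S$ are arbitrary real measurable functions. They may depend on $n$, $r$, $A$ and the noise law. The minimax risk at order $d$ is

$$\mathcal R_n(d)=\inf_{T\text{ of order }d}\ \sup_{X\in\mathcal S(r,A)}\|T-\mathrm{IV}\|_2 .$$

Every sum $\sum_k\sum_i g_{k,i}(Y_{i+k}-Y_i)$ has order 2, whatever the scales, weights and losses. This includes TSRV and MSRV with increments truncated or clipped at deterministic levels. Subsampled bipower variation has order 3, and sums of functions of two returns have order 4. Truncated pre-averaging has order proportional to $\sqrt n$. Implicitly defined M-estimators and data-driven thresholds are in general outside these classes, which is why Theorem 3.1 is proved separately.

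### 4.2. The lower bound

**Assumption 4.1.** *The noise has a positive density $f$, and $R=R_n>0$ has the following properties. For each $y$, the ratio $L_z(y)=f(y-z)/f(y)$ extends holomorphically in $z$ to a neighbourhood of $\{|z|\le R\}$. Moreover,*

$$E\sup_{|z|\le R}|L_z(\epsilon_0)|^2<\infty,\qquad \sup_{|z|\le R}E|L_z(\epsilon_0)|^2\le n .$$

Under (G), $L_z(y)=\exp\{(2zy-z^2)/(2\eta)\}$ and $E|L_z(\epsilon_0)|^2=e^{|z|^2/\eta}$. The assumption thus holds with $R=\sqrt{\eta\log n}$.

Under (S), $L_z(y)=(1+w)^{-(p+1)/2}$ with $w=(z^2-2yz)/(s^2+y^2)$. If $|z|\le s/3$ then $|w|\le4/9$. The assumption thus holds with $R=s/3$ for large $n$.

**Theorem 4.1.** *Suppose Assumption 4.1 holds and $nR^2\ge12A$. Let $0<B\le R/2$, and let $D$ be an integer with*

$$D\ge\max\Big\{2,\ B,\ \frac{(d+1)\log(n+1)}{2\log(R/B)}\Big\}.$$

*Then every estimator $T$ of order $d$ satisfies*

$$\sup_X\|T-\mathrm{IV}\|_2\ge\frac A{36}\Big(\frac BD\Big)^{2-r}.$$

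*The supremum may be restricted to Lévy processes in $\mathcal S(r,A)$ with $\sigma^2\ge A/2$ and finitely many jumps, each of size at most $B$.*

**Remark 4.1.** Under (G), the choice $B=R/2$ gives the bound $c\{\eta/(d^2\log n)\}^{(2-r)/2}$ for large $n$, uniformly in $1/n\le\eta\le1$. The obstruction is therefore small when the noise is very small, as in the simulations of Wang and Bai (2022). It does not depend on large jumps: for fixed $\eta$, the choice $B=1$ still gives $c\{\log\log n/(d\log n)\}^{2-r}$.

## 5. Rate-optimal estimators of order $d$

### 5.1. Construction

The ratio $e^{\mathrm iwY_i}/\varphi(w)$ is conditionally unbiased for $e^{\mathrm iwX_{i/n}}$. Under (G) and (S) its variance restricts $w$ to the order $\ell_n$. A product of $m$ such ratios reaches the frequency $mw$, and high frequencies are what separate jumps from volatility.

Fix integers $m,k,Q\ge1$ and a frequency $v>0$. Put

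$$K=mk,\qquad h=K/n,\qquad u=mv,\qquad N=\lfloor(n+1)/K\rfloor .$$

For $j=1,\dots,N$, divide the block of indices $\{(j-1)K,\dots,jK-1\}$ into $m$ consecutive cells $B_{j,1},\dots,B_{j,m}$ of size $k$. Define

$$V_j(w)=\prod_{l=1}^m\frac1k\sum_{i\in B_{j,l}}\frac{e^{\mathrm iwY_i}}{\varphi(w)},$$

$$U(w)=\frac1{(mw)^2}\,\mathrm{Re}\sum_{j=2}^{N-2}\{V_{j+1}(w)-V_j(w)\}\,\overline{\{V_{j+2}(w)-V_{j-1}(w)\}}.$$

Let $\alpha_1,\dots,\alpha_Q$ solve the Vandermonde system $\sum_q\alpha_qq^{2l}=1_{\{l=0\}}$, $0\le l<Q$. Our estimator is

$$\widehat{\mathrm{IV}}=\sum_{q=1}^Q\alpha_qU(qv).\tag{1}$$

It has order $2m$ and requires $O(Qn)$ operations. For $m=1$ it is a weighted sum of cosines of increments.

**Theorem 5.1.** *Let the noise law be arbitrary. Suppose that $h\le1/4$, $u\ge1$, $u^2h\le1$, and*

$$v^2|\varphi(qv)|^2\ge\frac1{nh^2},\qquad q=1,\dots,Q.\tag{2}$$

*Then, with $C$ depending only on $A$ and $Q$,*

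$$\sup_{X\in\mathcal S(r,A)}\|\widehat{\mathrm{IV}}-\mathrm{IV}\|_2\le C\{u^{r-2}+h^{1/2}+(u^2h)^Q\}.$$

No moment of the noise is required.

### 5.2. The optimal rate

**Theorem 5.2.** *Assume (G) or (S), and fix $r\in[0,2)$ and $A>0$.*

*(i) Let $0<\gamma<\min\{1/4,1/(8-4r)\}$. For large $n$ and all $2\le d\le n^\gamma$,*

$$c\,(d\ell_n)^{-(2-r)}\le\mathcal R_n(d)\le C\,(d\ell_n)^{-(2-r)}.$$

*The lower bound holds for every $d\ge1$. The upper bound is attained by (1).*

*(ii) Let $r<1$. If $\mathcal R_n(d_n)=O(n^{-1/4})$, then $d_n\ge c\,n^{1/(8-4r)}/\ell_n$ for large $n$. Conversely, $\mathcal R_n(d_n)=O(n^{-1/4})$ for $d_n=2\lceil n^{1/(8-4r)}\rceil$.*

**Remark 5.1.** For summable jumps ($r=1$) and $d=2$, the optimal rate is $(\log n)^{-1/2}$ under Gaussian noise and $(\log n)^{-1}$ under Student noise. The Student rate does not depend on the number of moments.

**Remark 5.2.** Some smoothness of the noise density is necessary for a logarithmic lower bound. For Laplace noise, take $m=Q=1$, $v=n^{1/12}$ and $h$ a large multiple of $n^{-5/12}$. Theorem 5.1 then gives the rate $n^{-(2-r)/12}$ at order 2. We do not claim that this rate is optimal.

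**Remark 5.3.** The estimator involves $\varphi$ only through $|\varphi(qv)|^2$. This can be replaced by the fast-scale average $n^{-1}\sum_i\cos\{qv(Y_i-Y_{i-1})\}$. The result no longer has order $d$, but it keeps the rate in (i), in probability. Only the choice of $v$ then needs a lower bound on $|\varphi|$. The proof is in Appendix 4.

### 5.3. Covariance estimation

Let $(X^1,X^2)$ be a bivariate Itô semimartingale with both components in $\mathcal S(r,A)$. Common jumps are allowed. Both assets are observed at the times $i/n$, with two independent noise sequences of the same law. In Definition 4.1, $Y_i$ is now the pair of prices at time $i/n$.

**Theorem 5.3.** *Under (G) or (S), the rates in both parts of Theorem 5.2 hold for the integrated covariance $\langle X^{1,c},X^{2,c}\rangle_1$ of the continuous martingale parts.*

## Appendices

### Appendix 1. Proof of Theorem 3.1

**Proof.** Let $\xi\sim N(0,2\eta)$ and define

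$$\Phi(x,\theta)=\frac{E\psi_\tau((x+\xi)^2-\theta)}{\tau\wedge1}=\frac1{\tau\wedge1}\int_0^\tau\big[P\{(x+\xi)^2>\theta+z\}-P\{(x+\xi)^2<\theta-z\}\big]\,\mathrm dz .$$

We first record four facts, with constants independent of $\tau$.

(a) There is $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$ with $\Phi(0,\theta_-)\ge c$ and $\Phi(0,\theta_+)\le-c$. Indeed, for small $\theta_-$ the integrand is at least $1/2$ when $z\le\theta_-$, and it is nonnegative otherwise. Also,

$$\Phi(0,\theta)\le P(\xi^2>\theta)+E(\xi^2-\theta)_+-P(\xi^2<\theta-1),$$

and the right side tends to $-1$ as $\theta\to\infty$.

(b) For $\theta\in\Theta$ and $|x|\le|\zeta|+1$,

$$-\partial_\theta\Phi(x,\theta)=\frac{P\{|(x+\xi)^2-\theta|\le\tau\}}{\tau\wedge1}\in[c,C].$$

This holds because the density of $(x+\xi)^2$ is bounded above and below on compact subsets of $(0,\infty)$.

(c) We have $|\psi_\tau(y)|/(\tau\wedge1)\le1+|y|$. On the same range of $(x,\theta)$, the variable defining $\Phi$ therefore has bounded variance. Differentiating the Gaussian density gives $|\partial_x\Phi|\le C$.

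(d) On $\Theta$, $c\le\Phi(\zeta,\theta)-\Phi(0,\theta)\le C$. The upper bound follows from (c). The lower bound holds because $P\{(\zeta+\xi)^2>z\}-P(\xi^2>z)$ is continuous and positive for $z>0$.

With probability tending to one, all increments of $\sigma W$ over at most $K$ steps are bounded by a deterministic sequence tending to zero. We condition on such a path.

For $k\in\{J,K\}$ and jump size $b\in\{0,\zeta\}$, let $G_k^b(\theta)$ be the average over $i$ of $\psi_{\tau_k}((Y_{i+k}-Y_i)^2-\theta)/(\tau_k\wedge1)$. Let $\bar G_k^b$ be its conditional mean. By (c) and $k/n\to0$, we have $\bar G_k^b=\Phi(0,\cdot)+o(1)$ uniformly on $\Theta$. By (a) and (b), $\bar G_k^b$ has a root $\bar\theta_k^b\in\Theta$ that stays away from the endpoints.

Each summand of $G_k^b$ is conditionally independent of all but two others, so $G_k^b(\theta)$ has conditional variance at most $C/n$. Since $G_k^b$ is monotone, (b) and Chebyshev's inequality give

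$$\hat\theta_k^b-\bar\theta_k^b=O_p(n^{-1/2}).$$

Exactly $k$ increments contain the jump. By (c) and (d), $ck/n\le\bar G_k^\zeta-\bar G_k^0\le Ck/n$ on $\Theta$. Then (b) gives $ck/n\le\bar\theta_k^\zeta-\bar\theta_k^0\le Ck/n$. Therefore

$$\mathrm{RTSRV}(\zeta)-\mathrm{RTSRV}(0)\ge c-CJ/K-O_p(\sqrt n/K),$$

and the last two terms tend to zero. ■

### Appendix 2. Proof of Theorem 4.1

**Proof.** *Step 1: a family of Lévy processes.* Put $a=B/D\le1$ and $\Delta=Aa^{2-r}/9$. Let $y_0<\dots<y_D$ be the extremal points of the Chebyshev polynomial of degree $D$, rescaled to $[a^2,B^2]$. Let $\lambda_l$ be the value at zero of the $l$th Lagrange basis polynomial for these nodes. Then

$$\sum_l\lambda_ly_l^k=1_{\{k=0\}},\qquad0\le k\le D.$$

The $\lambda_l$ alternate in sign. Hence $\sum_l|\lambda_l|$ is the absolute value at zero of the rescaled Chebyshev polynomial:

$$\sum_l|\lambda_l|=\cosh\Big(D\log\frac{B+a}{B-a}\Big)\le\Big(\frac{D+1}{D-1}\Big)^D\le9 .$$

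Define the symmetric signed measure

$$\nu=\Delta\sum_l\frac{\lambda_l}{2y_l}\big(\delta_{\sqrt{y_l}}+\delta_{-\sqrt{y_l}}\big),$$

with positive and negative parts $\nu_+$ and $\nu_-$. It satisfies

$$\int t^2|\nu|(\mathrm dt)\le9\Delta,\qquad\int|t|^r|\nu|(\mathrm dt)\le9\Delta a^{r-2}=A.\tag{A1}$$

For $s\in[0,1]$, let $P_s$ be the law of the symmetric Lévy process started at zero with Gaussian variance $A/2+s\Delta$ and Lévy measure $(1-s)\nu_++s\nu_-$. These processes belong to the class described in the theorem.

Introduce the linear functional

$$\mathcal AH=\frac\Delta2H''(0)-\int\{H(t)-H(0)\}\,\nu(\mathrm dt).$$

By symmetry and the choice of the $\lambda_l$, it vanishes on all polynomials of degree at most $2D+3$. If $\Psi_s$ is the characteristic exponent under $P_s$, then $\partial_s\Psi_s(w)=\mathcal A(t\mapsto e^{\mathrm iwt})$.

Let $\varrho=\sup_s\|T-\mathrm{IV}\|_{L^2(P_s)}$. We must show $\varrho\ge\Delta/4$. We may assume $\varrho\le A$, so that $\|T\|_{L^2(P_s)}\le2A$ for all $s$.

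*Step 2: interpolation.* For $x\in\mathbb R^{n+1}$ put $M_x=\|T(x+\epsilon)\|_2$. When $M_x<\infty$, define for $1\le j\le n$

$$H_{j,x}(z)=E\Big[T(x+\epsilon)\prod_{i\ge j}L_z(\epsilon_i)\Big].$$

By Assumption 4.1 and dominated convergence, this function is holomorphic on $|z|<R$ and continuous on $|z|\le R$. For real $z$, it is the mean of $T$ after a jump of size $z$ is inserted just before time $j/n$. Writing $\mathbf X=(X_{i/n})_{i=0}^n$, we claim that

$$E_1T-E_0T=\int_0^1\frac1n\sum_{j=1}^nE_s\big[\mathcal AH_{j,\mathbf X}\big]\,\mathrm ds.\tag{A2}$$

The density $p_s$ of the observations has Fourier transform

$$\hat p_s(\omega)=\prod_{i=0}^n\varphi(\omega_i)\,\exp\Big\{\frac1n\sum_{j=1}^n\Psi_s(\omega_j+\dots+\omega_n)\Big\}.$$

Set

$$q_s(y)=\frac1n\sum_{j=1}^nE_s\Big[\prod_{i=0}^nf(y_i-X_{i/n})\ \mathcal A\Big(t\mapsto\prod_{i\ge j}L_t(y_i-X_{i/n})\Big)\Big].$$

By Cauchy's estimate, the last factor is bounded by a constant times $\prod_{i\ge j}\sup_{|z|\le R}|L_z(y_i-X_{i/n})|$. The Cauchy–Schwarz inequality then shows that $\int(1+|T|)|q_s|\,\mathrm dy$ is bounded uniformly in $s$, for the given $n$. This justifies the interchanges of integrals below.

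The Fourier transform of $q_s$ is

$$\hat p_s(\omega)\,\frac1n\sum_{j=1}^n\partial_s\Psi_s(\omega_j+\dots+\omega_n)=\partial_s\hat p_s(\omega).$$

Hence $p_1-p_0=\int_0^1q_s\,\mathrm ds$ almost everywhere. Integrating against $T$ proves (A2).

*Step 3: use of the order.* By analytic continuation, $EL_z(\epsilon_i)=1$ for $|z|\le R$. Expand

$$\prod_{i\ge j}L_z(\epsilon_i)=\sum_{S\subset\{j,\dots,n\}}\Pi_S,\qquad\Pi_S=\prod_{i\in S}\{L_z(\epsilon_i)-1\}.$$

The $\Pi_S$ are orthogonal, and $E|\Pi_S|^2\le n^{|S|}$.

Suppose $|S|>d$, and let $\epsilon'$ be an independent copy of $\epsilon$. For $S'\subset S$, obtain $\epsilon^{S'}$ from $\epsilon$ by replacing the coordinates in $S'$ with those of $\epsilon'$. Each summand of $T$ ignores some coordinate in $S$, so

$$\sum_{S'\subset S}(-1)^{|S'|}T(x+\epsilon^{S'})=0$$

identically. Multiply by $\Pi_S$ and take expectations. Every term with $S'\ne\emptyset$ contains an independent centred factor and vanishes. Thus $E[T(x+\epsilon)\Pi_S]=0$.

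Only the sets with $|S|\le d$ remain, and for $|z|\le R$ we obtain

$$|H_{j,x}(z)|\le M_x\Big\{\sum_{k\le d}\binom nkn^k\Big\}^{1/2}\le(n+1)^dM_x .$$

*Step 4: conclusion.* The $k$th Taylor coefficient of $H_{j,x}$ at zero is at most $(n+1)^dM_xR^{-k}$ in modulus. The functional $\mathcal A$ removes all odd powers and all powers up to $2D+3$. By (A1), $B\le R/2$ and the choice of $D$,

$$|\mathcal AH_{j,x}|\le(n+1)^dM_x\,\frac{9\Delta}{R^2}\sum_{k\ge D+2}\Big(\frac BR\Big)^{2k-2}\le\frac{3\Delta M_x}{R^2}(n+1)^d\Big(\frac BR\Big)^{2D}\le\frac{3\Delta M_x}{nR^2}.$$

Since $E_sM_{\mathbf X}\le2A$, (A2) gives

$$|E_1T-E_0T|\le\frac{6A\Delta}{nR^2}\le\frac\Delta2.$$

The integrated volatilities under $P_1$ and $P_0$ differ by $\Delta$. Hence $\Delta\le2\varrho+\Delta/2$, that is, $\varrho\ge\Delta/4=Aa^{2-r}/36$. ■

### Appendix 3. Proof of Theorem 5.1

Define the loss

$$\rho(x)=\sum_{q=1}^Q\alpha_q\frac{2(1-\cos qux)}{(qu)^2}.$$

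With $\Gamma(x)=1\wedge|ux|$, the choice of the $\alpha_q$ gives

$$|\rho|\le Cu^{-2}\Gamma^2,\qquad|\rho'|\le Cu^{-1}\Gamma,\qquad|\rho''/2-1|\le C\Gamma^{2Q}.\tag{A3}$$

**Lemma A.1.** *Let $u\ge1$ and $u^2h\le1$. Let $g$ be deterministic, with $|g|\le1$ and $g=0$ outside $(s,s+4h]$. Put $G_t=\int_0^tg\,\mathrm dX$ and $Z=\rho(G_1)-\int_0^1g^2\sigma^2\,\mathrm dt$. Then, for each $p\ge2$,*

$$E[\Gamma(G_t)^p\mid\mathcal F_s]\le C_p\{(u^2h)^{p/2}+hu^r\}.\tag{A4}$$

*Moreover,*

$$|E[Z\mid\mathcal F_s]|\le Ch\{u^{r-2}+h^{1/2}+(u^2h)^Q\},\qquad EZ^2\le C(h^2+hu^{r-4}).\tag{A5}$$

**Proof.** The definition of $\mathcal S(r,A)$ yields

$$F_t(|x|>1/u)\le Au^r,\qquad\int_{|x|\le1/u}x^2F_t(\mathrm dx)\le Au^{r-2},\qquad\int_{1/u<|x|\le1}|x|F_t(\mathrm dx)\le A(1+u^{r-1}).$$

Split $uG_t$ into four parts.

- The continuous martingale has conditional $p$th moment at most $C_p(u^2h)^{p/2}$, by the Burkholder–Davis–Gundy inequality.
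- The compensated jumps of size at most $1/u$ have conditional second moment at most $Chu^r$.
- A larger jump occurs with conditional probability at most $Chu^r$.
- The remaining drift is bounded by $Cuh(1+u^{r-1})\le C(u^2h)^{1/2}$.

Since $(1\wedge|y|)^p\le1\wedge y^2$, these bounds prove (A4).

The function $\rho$ and its derivatives are bounded. By Itô's formula, $E[Z\mid\mathcal F_s]$ is the conditional expectation of the integral over $(s,s+4h]\cap[0,1]$ of

$$\Big(\frac{\rho''(G)}2-1\Big)g^2\sigma^2+\rho'(G)g\mu+\int\big\{\rho(G+gx)-\rho(G)-\rho'(G)gx1_{\{|x|\le1\}}\big\}F_t(\mathrm dx).$$

In the last integral, use Taylor's formula for $|x|\le1/u$ and (A3) for $|x|>1/u$. The whole expression is then at most

$$C\{\Gamma(G)^{2Q}+u^{-1}\Gamma(G)+u^{r-2}\}$$

in modulus. Now (A4) and $hu^r\le\min(u^{r-2},u^2h)$ give the first bound in (A5). The second follows from $Z^2\le C\{u^{-4}\Gamma(G_1)^4+h^2\}$ and (A4). ■

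**Proof of Theorem 5.1.** *Step 1: the conditional mean.* Choose one index $I_{j,l}$ uniformly from each cell, independently across cells and of the data. Write $E_I$ for the average over these choices. Put

$$\bar X_j=\frac1m\sum_lX_{I_{j,l}/n}=X_0+\int_0^1w_j\,\mathrm dX,\qquad w_j(t)=\frac1m\sum_l1_{\{t\le I_{j,l}/n\}}.$$

Then $E[V_j(qv)\mid\mathcal F]=E_Ie^{\mathrm iqu\bar X_j}$. Each product in $U$ involves distinct blocks, so

$$E[\widehat{\mathrm{IV}}\mid\mathcal F]=E_I\sum_{j=2}^{N-2}\tfrac12\big\{\rho(\bar X_{j+1}-\bar X_{j-1})+\rho(\bar X_{j+2}-\bar X_j)-\rho(\bar X_{j+2}-\bar X_{j+1})-\rho(\bar X_j-\bar X_{j-1})\big\}.$$

Fix the indices, and apply Lemma A.1 to the four terms in the $j$th summand, with $s=(j-2)h$. The corresponding combination of squared weight functions equals $(w_{j+1}-w_j)(w_{j+2}-w_{j-1})$. Wherever $w_{j+1}\ne w_j$, we have $w_{j+2}=1$ and $w_{j-1}=0$. The $j$th summand is therefore

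$$\int_0^1(w_{j+1}-w_j)\sigma^2\,\mathrm dt+Z_j,$$

where $Z_j$ satisfies (A5) and is $\mathcal F_{(j+2)h\wedge1}$-measurable.

The weights telescope to $w_{N-1}-w_2$. This function lies in $[0,1]$ and equals one outside a set of length $5h$. The integrals thus sum to IV with error at most $5Ah$.

Within each residue class of $j$ modulo 4, the variables $Z_j-E[Z_j\mid\mathcal F_{(j-2)h}]$ are martingale differences. Since $Nh\le2$, (A5) gives

$$\Big\|\sum_jZ_j\Big\|_2\le C\{u^{r-2}+h^{1/2}+(u^2h)^Q\}+C(h+u^{r-4})^{1/2}.$$

We have $u^{(r-4)/2}\le u^{r-2}$. Averaging over the indices by Minkowski's inequality shows that $\|E[\widehat{\mathrm{IV}}\mid\mathcal F]-\mathrm{IV}\|_2$ obeys the bound of the theorem.

*Step 2: the noise.* Fix $q$ and write $V_j=V_j(qv)$. Given $\mathcal F$, the $m$ factors of $V_j$ are independent. Each has mean of modulus at most one and variance at most $\kappa=1/(k|\varphi(qv)|^2)$. Condition (2) gives $m\kappa\le u^2h\le1$. Hence

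$$\mathrm{Var}(V_j\mid\mathcal F)\le(1+\kappa)^m-1\le2u^2h .$$

The differences $P_j=V_{j+1}-V_j$ and $P_j'=V_{j+2}-V_{j-1}$ are conditionally independent. Therefore

$$\mathrm{Var}\big(P_j\overline{P_j'}\mid\mathcal F\big)\le16u^4h^2+4u^2h\big\{|E[P_j\mid\mathcal F]|^2+|E[P_j'\mid\mathcal F]|^2\big\}.$$

We have $|e^{\mathrm iqux}-1|\le2q\Gamma(x)$. By Jensen's inequality and (A4) with $p=2$, the term in braces has expectation at most $Cu^2h$.

Products whose indices differ by at least 4 are conditionally independent. It follows that

$$E\,\mathrm{Var}(U(qv)\mid\mathcal F)\le Cu^{-4}Nu^4h^2\le Ch.$$

Summing over $q$ and combining with Step 1 completes the proof. ■

### Appendix 4. Proof of Theorem 5.2

**Proof.** Apply Theorem 4.1 with $B=R/2$ and $D=\lceil(d+1)\log(n+1)/(2\log2)\rceil$. Under either noise law its conditions hold for large $n$, and $B/D\ge c/(d\ell_n)$. This proves the lower bound in (i) for every $d$, and hence the first claim of (ii).

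For the upper bound, $\varphi(w)=e^{-\eta w^2/2}$ under (G). Under (S), the noise is a normal scale mixture, and

$$\varphi(w)=Ee^{-s^2w^2/(2\chi_p^2)}\ge P(\chi^2_p\ge|w|)\,e^{-s^2|w|/2}\ge ce^{-C|w|}.$$

Choose $\varepsilon>0$ with $\gamma+\varepsilon<1/4$ and $\gamma(2-r)+\varepsilon/2<1/4$. Take

$$Q=\lceil1/\varepsilon\rceil,\qquad m=\lfloor d/2\rfloor,\qquad k=\lceil n^{1/2+\varepsilon}/m\rceil,\qquad v=c_1\ell_n .$$

Here $c_1>0$ is so small that $|\varphi(qv)|^2\ge n^{-\varepsilon}$ for all $q\le Q$ and large $n$.

Then $n^{\varepsilon-1/2}\le h\le2n^{\varepsilon-1/2}$, and (2) holds. For large $n$, uniformly in $2\le d\le n^\gamma$, we have $u\ge1$, $u^2h\le n^{-\varepsilon}$ and $h^{1/2}\le Cu^{r-2}$. Theorem 5.1 bounds the risk by $Cu^{r-2}$. Since $u\ge c_1d\ell_n/3$, this proves (i).

For the second claim of (ii), take $m=\lceil n^{1/(8-4r)}\rceil$ and an integer $Q\ge(2-r)/(2-2r)$. Fix $v>0$ with $|\varphi(qv)|\ge1/2$ for all $q\le Q$, and let $k=\lceil2\sqrt n/(mv)\rceil$. Then (2) holds, and

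$$h=O(n^{-1/2}),\qquad u^{r-2}=O(n^{-1/4}),\qquad u^2h=O\big(n^{-(1-r)/(4-2r)}\big).$$

All three terms in Theorem 5.1 are thus $O(n^{-1/4})$.

Finally, we verify Remark 5.3 with the tuning of part (i). Let $w=qv$. Given $\mathcal F$, the fast-scale average has variance at most $3/n$ and mean

$$|\varphi(w)|^2\,\frac1n\sum_i\cos\{w(X_{i/n}-X_{(i-1)/n})\}.$$

By (A4), applied with $w$ and $1/n$ in place of $u$ and $h$, the last average is $1+O_p(w^2/n)$. The relative error in $|\varphi(w)|^{2m}$ is therefore $O_p(mn^{\varepsilon-1/2})=o_p(n^{-1/4})$. Theorem 5.1 with $Q=1$ at frequency $w$ gives $U(w)=O_p(1)$. The substitution thus changes (1) by $o_p(n^{-1/4})$, which is negligible in (i). ■

### Appendix 5. Proof of Theorem 5.3

**Proof.** For the lower bounds take $X^1=X^2$, so that the target is IV. The proof of Theorem 4.1 applies with the bivariate noise density and shifts along the diagonal, that is, with $L_z(y^1)L_z(y^2)$ in place of $L_z(y)$. Assumption 4.1 holds for this ratio with $R=\sqrt{(\eta/2)\log n}$ under (G), and with $R=s/3$ under (S).

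For the upper bounds, note that $X^1\pm X^2\in\mathcal S(r,CA)$. Indeed, the spot variance and the jump integral increase by at most a constant factor. The correction to the drift is a bounded function supported on jumps with a component larger than $1/2$, and these have intensity at most $8A$.

The noise in $Y^1\pm Y^2$ has a characteristic function of modulus $|\varphi|^2$. The argument of Appendix 4 therefore applies to both series, with different constants. One quarter of the difference of the two estimators has the same order and estimates the integrated covariance at the stated rates. ■
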